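# Rescaling the Slices: How Far Data Manipulation Can Move Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information (SMI) can change under transformations that preserve mutual information (MI). We determine how large this change can be for linear maps. For $k$-dimensional slices of $\mathbb R^d$, a map of condition number at most $\kappa$, applied to one argument, moves SMI by at most a fraction $\frac12\sqrt{k(d-k)}\log\kappa$ of the MI. If $d\to\infty$ and $\sqrt{k(d-k)}\log\kappa\to c$, the worst-case fraction tends to $\operatorname{erf}(c/4)$. In high dimension, any pair with finite MI and smooth positive marginal densities can be perturbed, by diffeomorphisms uniformly close to the identity, so that its SMI barely increases, yet a slight rescaling of both vectors then raises it to almost the full MI. We also show that, for noiseless encoders with separate linear output layers, every finite local maximum of SMI keeps its value under almost every rank-$k$ truncation. Shared weights, in contrast, can penalize ill-conditioning. All results concern population values.

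## 1 Introduction

Sliced mutual information averages MI over random low-dimensional projections of two random vectors (Goldfeld and Greenewald, 2021; Goldfeld et al., 2022). It is easier to estimate than MI, but it is not invariant under invertible maps. Semenenko et al. (2025) argue that this makes it unreliable. They give a linear map that raises SMI while lowering MI, observe that maximizing SMI collapses representations, and explain both effects by a bias toward redundancy.

The map in their analytic example has rank one, and their evidence for collapse is experimental. This leaves two questions. Can ordinary preprocessing, such as rescaling features by a few percent, move SMI by a large part of the MI? And is collapse forced by the objective?

**Contribution.** We answer the first question exactly in the worst case, and the second for local maxima of the noiseless objective.

1. **Sharp Susceptibility.** For every invertible matrix applied to one argument, we find the largest possible additive change and multiplicative increase of SMI. The change can be a constant fraction of MI once $\log\kappa$ is of order $1/\sqrt{k(d-k)}$, and no sooner.
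2. **Bad Examples Near Smooth Data.** Given finite MI and smooth positive marginal densities, an arbitrarily small MI-preserving displacement can make any prescribed set of slices almost lossless, while the others are almost unaffected. Moreover, the information carried by a pair of slices can approximate any nonnegative integrable function of those slices.
3. **The Cause and Limits of Collapse.** SMI satisfies a mean value property under linear maps. For noiseless encoders with separate linear output layers, almost all slices are therefore equally informative at any finite local maximum. We construct a counterexample to this conclusion for shared weights.

Section 2 fixes notation and Section 3 reviews earlier work. Sections 4 and 5 state the results, which are discussed in Section 6. Section A contains the geometric construction and Section B the remaining proofs.

## 2 Preliminaries

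**Sliced Mutual Information.** Throughout, $1\le k<d$ and $N=k(d-k)$. Random vectors lie in $\mathbb R^d$ unless stated otherwise. Let $\mathrm{Gr}$ be the set of $k$-dimensional subspaces of $\mathbb R^d$, let $\nu$ be its uniform probability measure, and let $P_E$ be the orthogonal projector onto $E$. The *slice profile* and the $k$-SMI of a pair are

$$i_{X,Y}(E,F)=\mathsf I(P_EX;P_FY),\qquad \mathsf{SI}_k(X;Y)=\iint i_{X,Y}\,d\nu\,d\nu .$$

By data processing, $0\le i_{X,Y}\le\mathsf I(X;Y)$. We write $P_E\mu$ for the image of a measure, and $\mathsf{TV}(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$.

**Linear Maps.** Let $A$ be invertible, with singular values $s_1\ge\dots\ge s_d$ and condition number $\kappa(A)=s_1/s_d$. Let $\nu_A$ be the law of $A^{\mathsf T}E$ for $E\sim\nu$. The vectors $P_EAX$ and $P_{A^{\mathsf T}E}X$ determine each other, so

$$\mathsf{SI}_k(AX;BY)=\iint i_{X,Y}\,d\nu_A\,d\nu_B. \tag{1}$$

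The measure $\nu_A$ is the matrix angular central Gaussian law (Chikuse, 1990). If the columns of $\Theta$ form an orthonormal basis of $E$, then

$$w_A(E):=\frac{d\nu_A}{d\nu}(E)=|\det A|^{-k}\det\big(\Theta^{\mathsf T}(A^{\mathsf T}A)^{-1}\Theta\big)^{-d/2}. \tag{2}$$

## 3 Background

Three lines of work are closest to this one.

**Processing and redundancy.** Goldfeld and Greenewald (2021, Section 3.2) show that linear maps can increase SMI. For $k=1$, their Proposition 4 identifies the supremum over all linear maps with the MI of the best pair of slices, and gives a rank-one maximizer when a best pair exists. That quantity is the max-sliced MI of Tsur et al. (2023). Semenenko et al. (2025, Lemma 4.1 and Remark 4.6) study an isotropic Gaussian pair with $\mathsf{SI}_1\le1/(d-1)$, whose SMI becomes $\mathsf I(X;Y)/d$ after a rank-one map. Hu et al. (2026) describe further failure cases. We know of no earlier sharp bound in terms of the condition number, nor of a description of all local maxima.

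**Prescribed projections.** Davies (1952) proved that a measurable planar set can be covered by lines without increasing its area. Falconer's digital sundial theorem (1986) gives sets with essentially arbitrary prescribed projections. See Chang et al. (2023; 2026) for nonlinear extensions. Our construction adapts this circle of ideas, using a variant of the digit constructions of Besicovitch sets by Sawyer (1987) and Keich (1999). Hiding information requires control of projected laws in total variation, which control of their supports does not give. We therefore prove the version we need in full.

**Poisson integrals.** An integral against $\nu_A$ is a Poisson integral in the sense of Furstenberg (1963). Its mean value property and maximum principle are classical, and we apply them to (1).

## 4 Theoretical analysis

By (1), a linear map only reweights the slices. This gives upper bounds on its effect. Our first result says that the bounds cannot be improved.

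**Theorem 4.1.** For every invertible $A$,

$$\sup\frac{|\mathsf{SI}_k(AX;Y)-\mathsf{SI}_k(X;Y)|}{\mathsf I(X;Y)}=\mathsf{TV}(\nu_A,\nu),\qquad \sup\frac{\mathsf{SI}_k(AX;Y)}{\mathsf{SI}_k(X;Y)}=\prod_{i\le k<j}\frac{s_i}{s_j}.$$

The suprema are over pairs with $0<\mathsf I(X;Y)<\infty$. They are unchanged if the pairs must have smooth, compactly supported joint densities.

The largest multiplicative gain at condition number $\kappa$ is therefore exactly $\kappa^{N}$. The largest additive change, as a fraction of MI, is

$$\tau_{k,d}(\kappa)=\sup_{\kappa(A)\le\kappa}\mathsf{TV}(\nu_A,\nu).$$

Let $D_\kappa$ multiply the first $\lfloor d/2\rfloor$ coordinates by $\kappa$ and leave the others fixed.

**Theorem 4.2.** For all $k<d$ and $\kappa\ge1$, we have $\tau_{k,d}(\kappa)\le\frac12\sqrt N\log\kappa$. If $d\to\infty$, with $k=k(d)$ arbitrary and $\sqrt N\log\kappa\to c\in[0,\infty)$, then

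$$\lim\tau_{k,d}(\kappa)=\lim\mathsf{TV}(\nu_{D_\kappa},\nu)=\operatorname{erf}(c/4).$$

For standard SMI, the critical rescaling is thus $1+\Theta(d^{-1/2})$. Larger slices, up to $k=d/2$, make the worst case more sensitive. At $k=d/2$ the critical rescaling is $1+\Theta(d^{-1})$.

### 4.1 Extension to given data

The instability can be planted in a given distribution. For Borel sets $S,T\subset\mathrm{Gr}$, put $X_E=X$ if $E\in S$, and $X_E=P_EX$ otherwise. Define $Y_F$ in the same way using $T$.

**Theorem 4.3.** Suppose that $\mathsf I(X;Y)<\infty$ and that $X$ and $Y$ have smooth positive densities. For all Borel $S,T\subset\mathrm{Gr}$ and $\varepsilon>0$, there are diffeomorphisms $f_1,f_2$ of $\mathbb R^d$, moving no point by more than $\varepsilon$, such that

$$\iint\big|\,i_{f_1(X),f_2(Y)}(E,F)-\mathsf I(X_E;Y_F)\big|\,d\nu\,d\nu\le\varepsilon .$$

We apply this to a set of slices that is rare before rescaling and typical afterwards.

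**Corollary 4.4.** For every $\delta\in(0,1)$ there are $c$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le k<d$ and $D=D_{\exp(c/\sqrt N)}$. For every pair as in Theorem 4.3 and every $\varepsilon>0$, there are diffeomorphisms $f_1,f_2$, moving no point by more than $\varepsilon$, such that

$$\begin{aligned}\mathsf{SI}_k(f_1(X);f_2(Y))&\le\mathsf{SI}_k(X;Y)+\delta\,\mathsf I(X;Y),\\ \mathsf{SI}_k(Df_1(X);Df_2(Y))&\ge(1-\delta)\,\mathsf I(X;Y).\end{aligned}$$

All three pairs have the same MI. For the Gaussian pair of Semenenko et al. (2025) and $k=1$, the rescaling takes SMI from at most $\frac1{d-1}+\delta\,\mathsf I$ to at least $(1-\delta)\,\mathsf I$. The marginal covariances stay close to the identity, so almost no linear redundancy is involved.

The same construction shows that slice profiles are, up to approximation, arbitrary.

**Theorem 4.5.** For every nonnegative $g\in L^1(\nu\otimes\nu)$ and $\varepsilon>0$, there is a pair with finite MI and a smooth, compactly supported joint density such that $\|i_{X,Y}-g\|_{L^1}\le\varepsilon$. If $g$ is symmetric, $X$ and $Y$ can be taken conditionally i.i.d. given a finitely valued latent variable.

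The last case models two independent augmentations of one sample.

## 5 Consequences for InfoMax-like tasks

If SMI rewarded redundancy as such, ill-conditioned maps should raise it on average. For independently oriented maps, they do not.

**Proposition 5.1.** Let $C,C'$ be invertible and let $Q,Q'$ be independent uniform orthogonal matrices. For every pair,

$$\mathbb E_{Q,Q'}\,\mathsf{SI}_k(CQX;C'Q'Y)=\mathsf{SI}_k(X;Y).$$

This identity itself leads to collapse, because a function that equals its own averages cannot have a strict interior maximum.

**Theorem 5.2.** Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ have any joint law. Suppose that $(A,B)\in\mathbb R^{d\times d_x}\times\mathbb R^{d\times d_y}$ is a local maximum of $\mathcal J(A,B)=\mathsf{SI}_k(AX;BY)$ with finite value. Then, for almost every $(E,F)$,

$$i_{AX,BY}(E,F)=\mathcal J(P_EA,P_FB)=\mathcal J(A,B).$$

If $(X,Y)$ is a nondegenerate Gaussian vector and $\mathcal J(A,B)>0$, then $A$ and $B$ have rank at most $k$.

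The vectors $X,Y$ may be hidden activations. The first claim therefore covers any two networks with separate, unconstrained linear output layers and no output noise.

The second claim covers the feature extraction problem of Semenenko et al. (2025, Section 7). On matrices of rank at most $k$, the objective depends only on the row spaces. It thus gives no incentive to balance the remaining singular values, which is consistent with the low effective ranks they report.

Separate weights cannot be dropped from the hypothesis.

**Proposition 5.3.** For any $1<\kappa_0<\kappa_1<\infty$, there are conditionally i.i.d. vectors $X,Y$, with finite MI and a smooth joint density, such that

$$\mathsf{SI}_k(AX;AY)<\mathsf{SI}_k(X;Y)\quad\text{whenever}\quad\kappa_0\le\kappa(A)\le\kappa_1 .$$

The function $A\mapsto\mathsf{SI}_k(AX;AY)$ has a local maximum with $\kappa(A)<\kappa_0$, at which the slice profile is not almost everywhere constant.

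## 6 Discussion

**Results.** In the worst case, SMI is as sensitive to a linear map as the law of the slices is. In high dimension, a map tending to the identity can move it across almost the whole interval $[0,\mathsf I(X;Y)]$.

**Impact.** Without regularity assumptions, SMI values are guaranteed to be comparable only if the preprocessing agrees up to rotations, a scalar factor and a condition number of $1+o(N^{-1/2})$. A preference for ill-conditioned maps depends on the data. The collapse in Theorem 5.2 comes from averaging over slices.

**Limitations.** Our examples have very fine structure. The diffeomorphisms are close to the identity in the uniform norm only, and we do not bound their derivatives or the sample size needed to see the effect. Finite Fisher information and covariance give a Lipschitz bound on the slice profile (Goldfeld et al., 2022, Proposition 1), so regular classes of distributions can be more stable. The constant in Theorem 4.2 concerns a map on one argument. For maps on both, we determine only the order of the threshold. Proposition 5.3 concerns local maxima, and Theorem 5.2 does not cover noise added after the output layer.

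## A Supplementary theory

### A.1 A sundial for probability measures

Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ and $\pi_Mx=y+Mz$. The matrix $M$ ranges over a fixed bounded cube $\mathcal W\subset\mathbb R^{k\times(d-k)}$ with Lebesgue measure. Sets are approximated in the measure of their symmetric difference.

**Lemma A.1.** Let $\ell_0,\ell_1$ be affine functions on $\mathbb R$ and put $c_j=(1-j/n)\ell_0+(j/n)\ell_1$. For independent fair bits $\xi_j$ and an independent $\xi$ uniform on $[0,1]$, define the random affine function

$$W_n=\sum_{j=1}^n2^{-j}\xi_jc_j+2^{-n}\xi c_n .$$

(a) If $\ell_1(s)\ne0$ and $\ell_0(s)/\ell_1(s)\ge1$, then $W_n(s)$ has a density bounded by $1/|\ell_1(s)|$.

(b) If $\ell_0(s)\ell_1(s)\le0$, the support of $W_n(s)$ has length at most $4|\ell_0(s)-\ell_1(s)|/n$.

*Proof of Lemma A.1.* Evaluate all functions at $s$.

(a) Up to a common sign, $c_1\ge\dots\ge c_n>0$. Hence $\sum_{i>j}2^{-i}c_i+2^{-n}c_n\le2^{-j}c_j$ for every $j$. The $2^n$ bit strings therefore give intervals of length $2^{-n}c_n$ with disjoint interiors, and $W_n(s)$ is uniform on their union.

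(b) Put $h=|\ell_0-\ell_1|/n$. Some $j\in\{0,\dots,n\}$ has $|c_j|\le h$, and then $|c_{j+m}|\le(m+1)h$. Given the first $j$ bits, $W_n(s)$ lies in an interval of length at most
$$2^{-j}h\Big(\sum_{m\ge1}(m+1)2^{-m}+1\Big)=4h\,2^{-j}.$$
There are $2^j$ such intervals. □

**Lemma A.2.** Let $a\in\mathbb R^k$ and $b\in\mathbb R^{d-k}$ be unit vectors, and put $s(M)=a^{\mathsf T}Mb$. For affine functions $\ell_0,\ell_1$, let $S=\{M\in\mathcal W:\ell_0(s(M))\,\ell_1(s(M))\le0\}$. Let $\mu$ be an absolutely continuous law on a bounded open set $\Omega\subset\mathbb R^d$, and let $\varepsilon>0$. There is a law $\mu'$ with density in $C_c^\infty(\Omega)$ such that, outside a set of matrices of measure at most $\varepsilon$,

$$\mathsf{TV}(\pi_M\mu',\pi_M\mu)\le\varepsilon\ \text{ if }M\notin S,\qquad\operatorname{vol}\pi_M(\operatorname{supp}\mu')\le\varepsilon\ \text{ if }M\in S .$$

*Proof of Lemma A.2.* At a cost of $\varepsilon/4$ in total variation, assume that $\mu$ has compact support in $\Omega$. Multiplying $\ell_0$ by a large positive constant does not change $S$. After discarding matrices of measure $\varepsilon/4$, we may thus assume that $\ell_0/\ell_1\ge1$ and $|\ell_1|\ge\eta$ at $s(M)$ for all remaining $M\notin S$, where $\eta>0$.

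Write $W_n(s)=y_n+sz_n$. Let $\zeta$ be independent and uniform on a unit cube of $a^\perp\subset\mathbb R^k$, with $\zeta=0$ if $k=1$. The vectors
$$G_n=(y_na+\zeta,\ z_nb)$$
are bounded uniformly in $n$. The component of $\pi_MG_n$ along $a$ is $W_n(s(M))$. Given $W_n$, its component in $a^\perp$ is uniform on a unit cube. By Lemma A.1, $\pi_MG_n$ has density at most $1/\eta$ for the remaining $M\notin S$. For $M\in S$, its support has volume $O(1/n)$, uniformly in $M$.

Let $\gamma_n$ be the law of $\delta G_n$. Translation is continuous in $L^1$, so we can fix $\delta>0$ such that, for all $n$, $\mathsf{TV}(\mu*\gamma_n,\mu)\le\varepsilon/4$ and $\operatorname{supp}\mu+\operatorname{supp}\gamma_n\subset\Omega$.

Let $\hat\mu$ be the empirical law of $m$ independent samples from $\mu$. For a remaining $M\notin S$, let $p$ be the density of $\pi_M\gamma_n$. By independence,

$$\mathbb E\,\|(\pi_M\hat\mu-\pi_M\mu)*p\|_2^2\le\frac{\|p\|_2^2}{m}\le\frac1{m\eta\delta^k}.$$

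These functions are supported in a fixed ball. The expected total variation between $\pi_M(\hat\mu*\gamma_n)$ and $\pi_M(\mu*\gamma_n)$ is therefore $O(m^{-1/2})$, uniformly in $n$ and $M$. By Fubini's theorem and Markov's inequality, we can fix $m$ so that, for each $n$, some realization of $\hat\mu$ makes this distance at most $\varepsilon/4$ outside a further set of matrices of measure $\varepsilon/4$.

For $M\in S$, the projected support of $\hat\mu*\gamma_n$ has volume $O(m/n)$. Choose $n$ to make this at most $\varepsilon/2$.

Finally, convolve $\hat\mu*\gamma_n$ with a smooth bump whose radius tends to zero. Each absolutely continuous projection converges in total variation. The volume of each projected support converges too, because the support is compact. A small enough radius gives the claim after discarding another set of measure $\varepsilon/4$. □

The next lemma is an approximate form of Davies' theorem.

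**Lemma A.3.** Let $J_1,J_2$ be bounded intervals and $\eta>0$. Within any bounded region of the $(s,t)$-plane, $J_1\times J_2$ can be approximated arbitrarily well by finite unions of strips $\{t-\beta s\in J\}$, where $J$ is a bounded interval and $|\beta|\le\eta$.

*Proof of Lemma A.3.* We may take the intervals open and nonempty, and may decrease $\eta$. Apply Lemma A.2 with $d=2$, $k=1$, a large interval $\mathcal W$, and $\mu$ uniform on $J_2\times(-\eta,\eta)$. Take $\ell_0(s)=s-\inf J_1$ and $\ell_1(s)=\sup J_1-s$, so that $S=\mathcal W\setminus J_1$.

Let $K=\operatorname{supp}\mu'$, and consider the union of the lines $t=y+sz$ over $(y,z)\in K$. Its section at $s$ is the compact set $\pi_sK$, which lies within $O(\eta)$ of $J_2$. For non-exceptional $s\notin J_1$, this section has length at most $\varepsilon$. For non-exceptional $s\in J_1$, it supports a law within $\varepsilon+O(\eta)$ of the uniform law on $J_2$, so it misses only $O(\varepsilon+\eta)$ of $J_2$. The union of lines thus approximates the rectangle to within $O(\varepsilon+\eta)$.

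Now take a finite $\rho$-net in $K$, and thicken its lines vertically by $(1+\sup_{\mathcal W}|s|)\rho$. Each new section contains $\pi_sK$ and lies within $O(\rho)$ of it. Letting $\rho\to0$ proves the claim by dominated convergence. □

A *slab* is a set $\{M\in\mathcal W:a^{\mathsf T}Mb\in J\}$, where $a,b\ne0$ and $J$ is a bounded interval.

**Lemma A.4.** Every Borel subset of $\mathcal W$ can be approximated arbitrarily well by finite unions of slabs.

*Proof of Lemma A.4.* Let $\mathcal G$ be the class of approximable sets. It is closed under finite unions and limits in measure.

Consider two slabs whose functionals $s,t$ share the vector $a$ or share the vector $b$. If $s$ and $t$ are proportional, the intersection is a slab. Otherwise, each $t-\beta s$ again has the form $a^{\mathsf T}Mb$, and $(s,t)$ maps Lebesgue measure on $\mathcal W$ to a measure with bounded density and bounded support. By Lemma A.3, the intersection lies in $\mathcal G$.

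Now let $L=\{a^{\mathsf T}Mb\in J_1\}$ be any slab, with $|b|=1$, and let $C=\{M_{ij}\in J\}$. If $b$ is not parallel to $e_j$, apply Lemma A.3 to $s=a^{\mathsf T}Mb$ and $t=a^{\mathsf T}Me_j$, with $J_2$ covering the range of $t$. This approximates $L$ by a finite union of slabs
$$L_r=\{a^{\mathsf T}Mb_r\in J'_r\},\qquad|b_r-e_j|\le\eta .$$
If $b$ is parallel to $e_j$, then $L$ is already such a slab.

Put $C_r=\{e_i^{\mathsf T}Mb_r\in J\}$. The slabs $L_r$ and $C_r$ share $b_r$, so $L_r\cap C_r\in\mathcal G$. All the differences $C_r\triangle C$ lie in one set of measure $O(\eta)$, namely the set where $M_{ij}$ is within $O(\eta)$ of an endpoint of $J$. Hence $\bigcup_r(L_r\cap C_r)$ approximates $L\cap C$, and $L\cap C\in\mathcal G$.

Thus $\mathcal G$ is closed under intersection with coordinate slabs. It contains all boxes, and therefore all Borel sets. □

**Lemma A.5.** Let $S\subset\mathrm{Gr}$ be Borel, let $\mu$ be an absolutely continuous law on a bounded open set $\Omega$, and let $\varepsilon>0$. There is a law $\mu'$ with density in $C_c^\infty(\Omega)$ such that, outside a set of $\nu$-measure at most $\varepsilon$:

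- if $E\notin S$, then $\mathsf{TV}(P_E\mu',P_E\mu)\le\varepsilon$;
- if $E\in S$, then $P_E\mu'$ gives mass at least $1-\varepsilon$ to a set of volume at most $\varepsilon$.

*Proof of Lemma A.5.* Almost every $E$ is the row space of a unique matrix $(\mathrm I\ \,M)$. In this chart $\nu$ has a smooth density, and a large cube $\mathcal W$ carries almost all of it. The map $\pi_M$ is $P_E$ followed by an isomorphism that multiplies volumes by $\det(\mathrm I+MM^{\mathsf T})^{1/2}\ge1$. It therefore suffices to prove the statement for $\pi_M$, with $M\in\mathcal W$.

Consider the sets $S$ for which it holds for all $\mu$ and $\varepsilon$. They include slabs, by Lemma A.2 with $\ell_0=s-\inf J$ and $\ell_1=s-\sup J$. They are closed under limits in measure.

They are also closed under unions. Modify $\mu$ for $S_1$, then modify the result for $S_2$, each time with tolerance $\varepsilon/2$. On $S_1\setminus S_2$, the second step removes at most $\varepsilon/2$ of mass from the small set. The other cases are immediate. Lemma A.4 completes the proof. □

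### A.2 From projections to information

Let $U,V$ take finitely many values, and let $Z-U-V-Z'$ be a Markov chain. Then

$$\mathsf I(Z;Z')=\mathsf H(U)-\mathsf H(U\mid Z)-\mathsf H(U\mid Z')+\mathsf H(U\mid Z,Z'). \tag{3}$$

The conditional entropy of $U$ is uniformly continuous in the total variation of the joint law, with a modulus depending only on the alphabet of $U$ (Alicki and Fannes, 2004; general conditioning variables follow by quantization). Hence $\mathsf I(Z;Z')$ is uniformly continuous in the two channels. Also,

$$0\le\mathsf I(U;Z')-\mathsf I(Z;Z')\le\mathsf H(U\mid Z). \tag{4}$$

**Lemma A.6.** Given finitely valued $(U,V)$, draw $X\sim\mu_U$ and $Y\sim\lambda_V$ independently, where all these laws are absolutely continuous. Suppose that each law, with at most one exception in each family, is carried by a specified bounded open set. Let $S,T\subset\mathrm{Gr}$ be Borel and $\varepsilon>0$. The non-exceptional laws can be replaced by smooth ones, compactly supported in the same sets, so that the resulting pair satisfies

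$$\iint|i_{X',Y'}(E,F)-\mathsf I(U_E;V_F)|\,d\nu\,d\nu\le\varepsilon .$$

Here $U_E=U$ for $E\in S$ and $U_E=P_EX$ otherwise, and $V_F$ is defined similarly. Each family is modified separately, and any sufficiently small tolerance in the construction works.

*Proof of Lemma A.6.* Number the non-exceptional laws $\mu_1,\dots,\mu_q$, and keep the exceptional law, if any, as $\mu_0'=\mu_0$. Fix a tolerance $\eta>0$.

Suppose that $\mu'_v$ has been chosen for $v<u$. These laws have absolutely continuous projections. Hence there is $\delta_u\le\eta$ such that, for $E$ outside a set of measure $\eta$, each $P_E\mu'_v$ gives mass at most $\eta$ to every set of volume at most $\delta_u$. Obtain $\mu_u'$ from Lemma A.5 with tolerance $\delta_u$, and call its small set $K_u(E)$.

Now take $E$ outside the union of the exceptional sets, which has measure at most $2q\eta$. If $E\notin S$, every projected law has changed by at most $\eta$. If $E\in S$, estimate $U$ by the largest $u$ with $P_EX'\in K_u(E)$, and by $0$ if there is none. This estimate fails with probability at most $(q+1)\eta$.

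Treat the second family in the same way. By (3), (4) and Fano's inequality, the integrand tends to zero with $\eta$, uniformly outside the exceptional sets. It is everywhere at most $\mathsf H(U)$. □

**Lemma A.7.** Suppose that $\mathsf I(X;Y)<\infty$, and take refining finite partitions of $\mathbb R^d$ that generate its Borel sets. Form $(X_n,Y_n)$ by resampling $X$ and $Y$ independently from their marginal laws within their cells of the $n$-th partition. Then, uniformly over measurable maps $a,b$,

$$|\mathsf I(a(X_n);b(Y_n))-\mathsf I(a(X);b(Y))|\to0 .$$

*Proof of Lemma A.7.* Take expectations under $\mathbb P_X\otimes\mathbb P_Y$. The two pairs have the same marginals. Their densities $\ell$ and $\ell_n=\mathbb E[\ell\mid\text{cells}]$ satisfy $\|\ell_n-\ell\|_1\to0$, by martingale convergence. With $\chi(t)=t\log t$ and $\mathcal F=\sigma(a(x),b(y))$, the two informations are $\mathbb E\chi(\mathbb E[\ell_n|\mathcal F])$ and $\mathbb E\chi(\mathbb E[\ell|\mathcal F])$.

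Write $\chi=\chi_K+\rho_K$, where $\chi_K$ agrees with $\chi$ on $[0,K]$ and follows its tangent afterwards. The remainder $\rho_K$ is nonnegative and convex. By Jensen's inequality, it contributes at most $\mathbb E\rho_K(\ell)$ to either expression. This tends to zero as $K\to\infty$, since the MI is finite.

For fixed $K$ and $\delta>0$, there is $C$ with $|\chi_K(s)-\chi_K(t)|\le\delta+C|s-t|$. The contributions of $\chi_K$ therefore differ by at most $\delta+C\|\ell_n-\ell\|_1$, whatever $\mathcal F$ is. □

## B Complete proofs

*Proof of Theorem 4.1.* The function $E\mapsto\int i_{X,Y}(E,F)\,d\nu(F)$ takes values in $[0,\mathsf I(X;Y)]$. By (1), the two ratios are at most $\mathsf{TV}(\nu_A,\nu)$ and $\max w_A$. By eigenvalue interlacing, the minimum of the second determinant in (2) is $\prod_{i\le k}s_i^{-2}$. Hence

$$\max w_A=\prod_{i\le k}s_i^d\prod_{j\le d}s_j^{-k}=\prod_{i\le k<j}\frac{s_i}{s_j}.$$

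For sharpness, apply Lemma A.6 to a fair bit $U=V$, with $T=\mathrm{Gr}$ and all initial laws uniform on one ball. This gives pairs with smooth, compactly supported densities and MI at most $\log2$, whose profiles converge in $L^1$ to $(\log2)\mathbf 1_S(E)$. Since $w_A$ is bounded, the two SMI values converge to $\nu(S)\log2$ and $\nu_A(S)\log2$. Take $S=\{w_A>1\}$ for the first supremum, and shrinking neighborhoods of a maximizer of $w_A$ for the second. □

*Proof of Theorem 4.2.* Normalize $|\det A|=1$ and write $(A^{\mathsf T}A)^{-1}=e^\Lambda$. Then $\Lambda$ is symmetric and traceless, with spectrum in an interval of length $r=2\log\kappa$. Put

$$\varphi_E(t)=\log\det(\Theta^{\mathsf T}e^{t\Lambda}\Theta),\qquad w_t=e^{-d\varphi_E(t)/2}.$$

By (2), $w_1=w_A$ and $\mathbb Ew_t=1$ for every real $t$. All expectations are over $E\sim\nu$.

**Derivatives.** Let $P_t$ project onto $e^{t\Lambda/2}E$, and put $V(P)=\|(\mathrm I-P)\Lambda P\|_F^2$. Differentiation gives $\dot P_t=\frac12[(\mathrm I-P_t)\Lambda P_t+P_t\Lambda(\mathrm I-P_t)]$ and

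$$\varphi_E'(t)=\operatorname{tr}(\Lambda P_t),\qquad\varphi_E''(t)=V(P_t). \tag{5}$$

Subtracting a scalar matrix from $\Lambda$ does not change $V$. Hence

$$d\,V\le d\min(k,d-k)(r/2)^2\le2N\log^2\kappa. \tag{6}$$

Since $\varphi_E(0)=0$ and $\mathbb E\varphi_E'(0)=\frac kd\operatorname{tr}\Lambda=0$, we obtain
$$\mathsf{KL}[\nu\,\|\,\nu_A]=\tfrac d2\,\mathbb E\varphi_E(1)\le\tfrac12N\log^2\kappa .$$
Pinsker's inequality proves the first claim.

**Concentration of $V$.** Write $\Lambda$ in blocks relative to $P$ and $\mathrm I-P$. A tangent vector $\dot P$ has an off-diagonal block $z$, and we give it length $\|z\|_F$. From $V=\operatorname{tr}(\Lambda^2P)-\operatorname{tr}(\Lambda P\Lambda P)$,

$$|\dot V|=2|\langle\Lambda_{12}\Lambda_{22}-\Lambda_{11}\Lambda_{12},z\rangle|\le2r\sqrt V\,\|z\|_F .$$

Along $P_t$ we have $z=\Lambda_{12}/2$, so $|\dot V|\le rV$ and

$$e^{-r|t|}V(P_E)\le V(P_t)\le e^{r|t|}V(P_E). \tag{7}$$

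In this metric $\mathrm{Gr}$ has Ricci curvature $d-2$. For $d\ge3$, the Lichnerowicz inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2/(d-2)$ gives

$$\operatorname{Var}V(P_E)\le\frac{4r^2}{d-2}\,\mathbb EV(P_E). \tag{8}$$

To find the mean, write $V(P_E)=\sum_{i\le k<j}(q_i^{\mathsf T}\Lambda q_j)^2$ for a uniform orthonormal basis $(q_i)$. All terms have the same expectation. For $k=1$, the sum has mean $\mathbb E[q_1^{\mathsf T}\Lambda^2q_1-(q_1^{\mathsf T}\Lambda q_1)^2]=\operatorname{tr}\Lambda^2/(d+2)$. Therefore

$$\mathbb EV(P_E)=\frac{N\operatorname{tr}\Lambda^2}{(d-1)(d+2)},\qquad\operatorname{tr}\Lambda^2\le d\log^2\kappa. \tag{9}$$

The last inequality bounds the variance of numbers in an interval of length $r$. It is asymptotically an equality for $D_\kappa$.

**The limit.** Take any sequence of admissible matrices, and pass to a subsequence on which $\frac d2\mathbb EV(P_E)\to\sigma^2$. By (9), $\sigma^2\le c^2/2$, with equality for $D_\kappa$. Since $N\ge d-1$, we have $r\to0$. By (6) and (8), $\frac d2V(P_E)$ is uniformly bounded and tends to $\sigma^2$ in probability.

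Put $Z=-\frac d2\operatorname{tr}(\Lambda P_E)$. By (5), (7) and Taylor's formula, for each fixed $t$,

$$\log w_t=tZ-t^2\sigma^2/2+R_t,$$

where $R_t$ is uniformly bounded and tends to zero in probability. As $\mathbb Ew_{2t}=1$, the variables $e^{tZ}$ are bounded in $L^2$. The identity $\mathbb Ew_t=1$ then gives $\mathbb Ee^{tZ}\to e^{t^2\sigma^2/2}$. Thus $Z$ converges in law to $\sigma G$ with $G\sim\mathcal N(0,1)$, and

$$\mathsf{TV}(\nu_A,\nu)=\mathbb E(1-w_1)_+\to\mathbb E\big(1-e^{\sigma G-\sigma^2/2}\big)_+=\operatorname{erf}\big(\sigma/\sqrt8\big).$$

This is at most $\operatorname{erf}(c/4)$, with equality for $D_\kappa$. □

*Proof of Theorem 4.3.* Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-n}$ in $[-n,n)^d$ and one outer cell. Choose $n$ so that the cubes have diameter at most $\varepsilon$ and the error in Lemma A.7 is at most $\varepsilon/4$. Let $U,V$ be the cells of $X_n,Y_n$. Apply Lemma A.6, with error $\varepsilon/4$, to the conditional laws in the cells. The outer cell is the exception.

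We next realize the modification by diffeomorphisms. In an open cube $\Omega$, let $p$ and $p'$ be the old and new conditional densities. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta<1$ and $\int\zeta p=1-\delta$, and put
$$p''=(1-\zeta)p+(1-\delta)p'.$$
This is a smooth positive probability density. It equals $p$ near $\partial\Omega$ and is within $\delta$ of $p'$ in total variation.

We use the argument of Moser (1965). The function $p-p''$ has integral zero and compact support in $\Omega$, so it equals $\operatorname{div}v$ for a smooth vector field $v$ compactly supported in $\Omega$. The time-one flow of $v/((1-t)p+tp'')$ carries $p$ to $p''$. These maps, extended by the identity, form a diffeomorphism $f_1$ that preserves each cube. Construct $f_2$ in the same way.

For small $\delta$, the continuity in (3) shows that $i_{f_1(X_n),f_2(Y_n)}$ is within $\varepsilon/2$ in $L^1$ of $\mathsf I(U_E;V_F)$. The latter equals $\mathsf I((X_n)_E;(Y_n)_F)$, because $X_n-U-V-Y_n$ is a Markov chain and each vector determines its cell. Applying Lemma A.7 to each of the two profiles replaces $(X_n,Y_n)$ by $(X,Y)$, at a further cost of $\varepsilon/2$. □

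*Proof of Corollary 4.4.* If $\mathsf I(X;Y)=0$, take identity maps. Otherwise, choose $c$ with $\operatorname{erf}(c/4)>1-\delta/3$. Theorem 4.2 holds along every sequence $k(d)$, so $\mathsf{TV}(\nu_D,\nu)\ge1-\delta/3$ for all large $d$ and all $k$.

The set $S=T=\{w_D>1\}$ then has $\nu(S)\le\delta/3$ and $\nu_D(S)\ge1-\delta/3$. Consequently,

$$\begin{aligned}\iint\mathsf I(X_E;Y_F)\,d\nu\,d\nu&\le\mathsf{SI}_k(X;Y)+\tfrac{2\delta}3\,\mathsf I(X;Y),\\ \iint\mathsf I(X_E;Y_F)\,d\nu_D\,d\nu_D&\ge\big(1-\tfrac{2\delta}3\big)\,\mathsf I(X;Y).\end{aligned}$$

Since $w_D$ is bounded, Theorem 4.3 with a small enough error, together with (1), gives both claims. □

*Proof of Theorem 4.5.* By density, assume that $g=\sum_{a,b}g_{ab}\mathbf 1_{S_a\times S_b}$ for a Borel partition $S_1,\dots,S_m$, with $g_{ab}\ge0$. If $g$ is symmetric, take $g_{ab}=g_{ba}$.

Let $R_{ab}$ be independent finitely valued variables of entropy $m^2g_{ab}$. Set $U_a=(R_{ab})_b$ and $V_b=(R_{ab})_a$. Then

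$$\mathsf I(U_a;V_b)=m^2g_{ab}. \tag{10}$$

Choose balls $\Omega_1,\dots,\Omega_m$ with distinct centers. If their radii are small, their projections are disjoint for all $E$ outside a set of arbitrarily small measure. Using Lemma A.6 with the set $S_a$, encode $U_a$ as $X^{(a)}\in\Omega_a$, starting from the uniform law on $\Omega_a$ for every label. Encode $V_b$ as $Y^{(b)}\in\Omega_b$ in the same way. The profile of $(X^{(a)},Y^{(b)})$ is then arbitrarily close in $L^1$ to $m^2g_{ab}\mathbf 1_{S_a\times S_b}$.

Let $J,J'$ be uniform on $\{1,\dots,m\}$, independent of each other and of everything else. Put $X=X^{(J)}$ and $Y=Y^{(J')}$. When the projected balls are disjoint, the slices determine $J$ and $J'$. Moreover, $J$ is independent of $(J',Y)$, and $J'$ is independent of $(J,X)$. For these $E,F$, the chain rule gives

$$i_{X,Y}(E,F)=\mathsf I(P_EX;P_FY\mid J,J')=\frac1{m^2}\sum_{a,b}i_{X^{(a)},Y^{(b)}}(E,F).$$

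For the remaining $E,F$, use $i_{X,Y}\le\mathsf I(X;Y)\le\mathsf H(U_1,\dots,U_m)$, a bound fixed before the balls were chosen. The joint density is a finite sum of products of smooth, compactly supported functions. This proves the first claim.

For symmetric $g$, it suffices to achieve (10) approximately with $(U_a)_a$ and $(V_a)_a$ conditionally i.i.d., and then to use the same encoders on both sides. (That matrices of mutual informations need not be positive semidefinite was shown by Jakobsen, 2014.) Put each $R_{aa}$ in the latent variable, and include it in both $U_a$ and $V_a$.

For each pair $a<b$, add the following independent component. The latent variable contains a uniform matrix $L\in\mathbb F_p^{2\times2}$, where $p$ is prime. The first view draws uniform nonzero $x,y\in\mathbb F_p^2$. It includes $\alpha=(x,Lx)$ in $U_a$ and $\beta=(y,y^{\mathsf T}L)$ in $U_b$, each independently retained with probability $\theta$ and otherwise erased. The second view forms $\alpha',\beta'$ for $V_a,V_b$ from the same $L$, with fresh randomness.

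Given $x,x'$, the vectors $Lx$ and $Lx'$ are independent unless $x\parallel x'$, which has probability $1/(p+1)$. Given $x,y'$, the vectors $Lx$ and $y'^{\mathsf T}L$ are uniform subject to exactly one linear relation. Therefore

$$\mathsf I(\alpha;\beta')=\mathsf I(\beta;\alpha')=\theta^2\log p,\qquad\mathsf I(\alpha;\alpha')=\mathsf I(\beta;\beta')=\frac{2\theta^2\log p}{p+1}.$$

For large $p$, choose $\theta$ with $\theta^2\log p=m^2g_{ab}$. Information adds over independent components. Hence (10) holds exactly off the diagonal, and up to $O(1/p)$ on it. □

*Proof of Proposition 5.1.* For each fixed $E$, the subspace $Q^{\mathsf T}C^{\mathsf T}E$ is uniform. Thus $\mathbb E_Q\nu_{CQ}=\nu$. The claim follows from (1), the independence of $Q$ and $Q'$, and Tonelli's theorem. □

*Proof of Theorem 5.2.* The profile $i=i_{AX,BY}$ is integrable. For positive definite $C,C'$, put

$$G(C,C')=\mathcal J(CA,C'B)=\iint i(E,F)\,w_C(E)\,w_{C'}(F)\,d\nu\,d\nu .$$

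By (2) and the compactness of $\mathrm{Gr}$, the kernel extends holomorphically near each $(C,C')$, with a bound uniform in $E,F$. Hence $G$ is real-analytic.

If $C,C'$ are close enough to $\mathrm I$, local maximality gives $G(Q^{\mathsf T}CQ,Q'^{\mathsf T}C'Q')\le G(\mathrm I,\mathrm I)$ for all orthogonal $Q,Q'$. Since $\nu_{Q^{\mathsf T}CQ}=\nu_{CQ}$, Proposition 5.1 gives equality on average. By continuity, equality holds for all $Q,Q'$. So $G$ is constant near $(\mathrm I,\mathrm I)$, and by analyticity it is constant everywhere.

Let $C_t=\operatorname{diag}(\mathrm I_k,t\,\mathrm I_{d-k})$ and $E_0=\mathbb R^k\times\{0\}$. As $t\downarrow0$, the measure $\nu_{C_t}$ converges weakly to the point mass at $E_0$. We claim that, in $L^1(dQ\,dQ')$,

$$G(Q^{\mathsf T}C_tQ,Q'^{\mathsf T}C_tQ')=\iint i(Q^{\mathsf T}E,Q'^{\mathsf T}F)\,d\nu_{C_t}\,d\nu_{C_t}\ \longrightarrow\ i(Q^{\mathsf T}E_0,Q'^{\mathsf T}E_0).$$

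This is clear for continuous $i$. Both sides are linear $L^1$-contractions of $i$, so it extends to integrable $i$. The left side equals $\mathcal J(A,B)$, and hence $i=\mathcal J(A,B)$ almost everywhere. Almost every rank-$k$ projection is injective on a given $k$-dimensional subspace, so also $\mathcal J(P_EA,P_FB)=i(E,F)$.

In the Gaussian case, suppose that $q=\operatorname{rank}A>k$. Fix $F$ such that $i(\cdot,F)=\mathcal J(A,B)$ almost everywhere. Let $\tilde X\in\mathbb R^q$ be a whitening of $AX$, and put $K=\operatorname{cov}\mathbb E[\tilde X\mid P_FBY]$. This matrix has rank at most $k$ and eigenvalues in $[0,1)$. For an orthonormal $k$-frame $\Theta$ in $\mathbb R^q$,

$$\mathsf I(\Theta^{\mathsf T}\tilde X;P_FBY)=-\tfrac12\log\det(\mathrm I-\Theta^{\mathsf T}K\Theta).$$

Uniform slices of $AX$ induce a law of full support on the $k$-dimensional subspaces of $\mathbb R^q$. By continuity, the expression equals $\mathcal J(A,B)$ for every $\Theta$.

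Take $\Theta$ to consist of the top $k$ eigenvectors of $K$. Since $q>k$, there is an eigenvector with eigenvalue zero orthogonal to all of them. Substituting it for the first column leaves the value unchanged only if the top eigenvalue is zero. Then $K=0$ and $\mathcal J(A,B)=0$, a contradiction. The argument for $B$ is the same. □

*Proof of Proposition 5.3.* The function $g(E,F)=k-\operatorname{tr}(P_EP_F)$ is symmetric and nonnegative. The matrix $\Pi_A=\int P_E\,d\nu_A$ has trace $k$, so

$$\iint g\,d\nu_A\,d\nu_A=k-\frac{k^2}d-\Big\|\Pi_A-\frac kd\,\mathrm I\Big\|_F^2 .$$

The last term vanishes at $A=\mathrm I$. We show that it is positive when $\kappa(A)>1$. By polar decomposition and scaling, assume that $A=e^{\Lambda/2}$ with $\Lambda\ne0$ symmetric and traceless. Then (5), (7) and (9) give
$$\operatorname{tr}(\Lambda\Pi_A)=\mathbb E\int_0^1V(P_t)\,dt>0,$$
so $\Pi_A$ is not a scalar matrix.

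By compactness, the last term is bounded away from zero on $\{\kappa_0\le\kappa(A)\le\kappa_1,\ \|A\|=1\}$. On this set $w_A\le\kappa_1^N$. A close enough approximation of $g$ from Theorem 4.5 therefore gives the strict inequality.

The objective is continuous and scale-invariant on invertible matrices. Its maximum over the compact set $\{\kappa(A)\le\kappa_0,\ \|A\|=1\}$ is attained where $\kappa(A)<\kappa_0$, and is thus a local maximum. If the profile there were almost everywhere constant, (1) would make the objective constant on all invertible matrices, contradicting the strict inequality. □
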